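# A Staircase Learning Curve for Truthful Linear Students of Self-Interested Ensemble Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a linear student can learn from $K$ ensemble teachers, each of which wants the student to resemble itself. The teachers are linear perceptrons with independent isotropic Gaussian deviations from a true teacher in $N$ dimensions. Each answers $\alpha N$ isotropic random inputs of its own. The student may use any algorithm, but it must be exactly truthful: no teacher can reduce its expected squared distance to the student by answering as another perceptron.

For noiseless answers we obtain the smallest expected generalization error, in the worst case over the true teacher, as $N,K\to\infty$. It is a staircase in $\alpha$, with jumps at $2/3,\,4/5,\,6/7,\ldots$. For $\alpha<2/3$, no number of teachers makes the student better than a single teacher. The height of every step is given by an extremal problem for nonnegative polynomials. As $\alpha\uparrow1$, the error relative to that of one teacher vanishes as $\frac{\pi^3}{2}(1-\alpha)^2$. If Gaussian noise is added to the answers, an exactly truthful student cannot surpass a single teacher with any finite number of examples.

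**keywords:** ensemble teachers, on-line learning, generalization error, strategyproofness, phase transition

## 1 Introduction

A student who sees only imperfect teachers can still become better than all of them, because their errors may cancel. Miyoshi and Okada [1] made this precise for linear perceptrons. In their model, $K$ ensemble teachers lie around a true teacher and take turns answering random inputs. The student follows the gradient rule with learning rate $\eta$. More teachers and more variety help when $\eta<1$, harm when $\eta>1$, and make no difference when $\eta=1$. The model was later extended to nonlinear perceptrons [2], and a similar effect has been found in generative models [3].

These studies assume that the teachers do not care what the student learns. Human teachers, annotators and data providers often do care, and prefer a student that agrees with them. We call a student *truthful* if such a teacher never gains by misrepresenting itself. In its steady state, the student of [1] is truthful only at $\eta=1$, which is exactly the rate at which the ensemble is useless (Section 3.1). This raises a question about all learning algorithms. How many examples does a truthful student need to surpass its teachers, and how good can it become?

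Much is known about truthful aggregation when each agent reports its whole preferred point. On a line, the basic rules are generalized medians [4] and their randomized versions [5], whose use as estimators is studied in [6]. In higher dimensions, coordinate-wise medians and their rotations are treated in [7, 8]. Jia [9] recently proved rigidity and optimality theorems for deterministic rules, and approximate truthfulness of the geometric median is analyzed in [10].

In strategyproof regression [11, 12, 13], the exact guarantees mainly concern agents who care about predictions at their own data points. When the learner only samples an agent's distribution, Dekel, Fischer and Procaccia [11] obtain approximate guarantees from large samples. An ensemble teacher cares about all inputs, while its $n<N$ answers reveal only a random projection of its weight. We know of no earlier optimal learning curve for this situation.

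In this paper we obtain that curve for linear teachers with Gaussian variety and isotropic inputs. Truthfulness is exact and in expectation, and the error is taken in the worst case over the true teacher. Let $\epsilon_B$ be the error of one teacher, and let each teacher give $n=\alpha N$ noiseless answers, with $0<\alpha<1$. Away from the jump points, the smallest error of a truthful student tends, as $N,K\to\infty$, to

$$
\epsilon_B\,v_r,\qquad r=\text{the largest odd integer below }\frac1{1-\alpha}.
$$

The numbers $1=v_1>v_3>v_5>\cdots$ are defined in Eq. (6). With teachers that are honest unconditionally, the same limit is zero for every $\alpha>0$. Self-interest therefore produces infinitely many discontinuous transitions, and the student of [1] with $\eta=1$ attains the optimal level until the first of them. With Gaussian output noise, no truthful student goes below $\epsilon_B$ at all.

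The proof has three parts. We reduce an arbitrary truthful student to a vote among the teachers. We then show that the number of examples limits the polynomial degree of the vote. Finally, we realize nearly optimal votes of the permitted degree by a learning rule.

Several tools are borrowed. The votes are the one-dimensional rules of [4, 5]. The link between truthfulness and convexity is due to Rochet [14], and the symmetrization is the Hunt–Stein argument. Our result for noisy answers is in the spirit of the theorem of Barberà, Bogomolnaia and van der Stel [15] that smooth strategyproof lotteries are mixtures of single-agent rules.

## 2 Model

The true teacher $A$, the ensemble teachers $B_1,\ldots,B_K$ and the student $J$ are linear perceptrons with weights in $\mathbb R^N$, where $N\ge2$. The true teacher is arbitrary, and

$$
B_k=A+\tau Z_k,\qquad Z_k\sim\mathcal N(0,I_N)\ \text{independently}. \tag{1}
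$$

Thus $A$ is the centre of the ensemble. The variety $\tau^2>0$ corresponds to $1-q$ in [1].

Each teacher receives $n$ inputs. All inputs are independent and uniform on the unit sphere. The honest answer of teacher $k$ to an input $x$ is $B_k\cdot x$. In the *noisy case*, independent $\mathcal N(0,\sigma_B^2)$ noise, which the teacher does not control, is added to every answer.

A *student* is any measurable randomized map from the inputs and answers to a weight $J$. It knows which teacher gave each answer, and its memory and computation are unrestricted. The order of the teachers is therefore immaterial. The generalization error is half the mean squared difference from the true output on a new input. For the student and for one teacher it is

$$
\epsilon_J=\frac{\mathbb E\|J-A\|^2}{2N},\qquad \epsilon_B=\frac{\tau^2}{2}. \tag{2}
$$

A teacher may answer as though its weight were another vector. When the teachers answer according to $b=(b_1,\ldots,b_K)$, put

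$$
L(b;z)=\mathbb E\|J-z\|^2=w(b)-2z\cdot m(b)+\|z\|^2, \tag{3}
$$

where $m=\mathbb EJ$ and $w=\mathbb E\|J\|^2$. The expectation is over the inputs, the noise and the student's own randomness, and is assumed finite. Teacher $k$ wants the error between itself and the student to be small. The student is *truthful* if

$$
L(b;b_k)\le L(b';b_k) \tag{4}
$$

for every $k$ and all $b,b'\in(\mathbb R^N)^K$ that differ only in the $k$th vector. Our object is

$$
\epsilon^*(N,n,K)=\inf_{\text{truthful students}}\ \sup_{A\in\mathbb R^N}\ \epsilon_J , \tag{5}
$$

where $\epsilon_J$ is evaluated with honest answers.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For odd $r$, define

$$
v_r=\min\left\{\int_0^1\Phi^{-1}(p)^2\,\omega(p)\,dp\right\}, \tag{6}
$$

where $\omega$ ranges over the probability densities on $[0,1]$ that are polynomials of degree at most $r-1$. This set is compact, so the minimum is attained.

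The inputs of teacher $k$ span a subspace $V_k$, with orthogonal projection $P_k$. For $n<N$, the $V_k$ are independent uniformly random subspaces of dimension $n$, and noiseless answers reveal exactly $P_kb_k$.

Throughout, $\theta$ is a uniform random unit vector and $\theta\cdot b=(\theta\cdot b_1,\ldots,\theta\cdot b_K)$. For a vector $a$ and an orthogonal matrix $O$, the profile $a+Ob$ has entries $a+Ob_k$. By rescaling we take $\tau=1$ in the proofs.

## 3 Theory

### 3.1 Generalization errors of truthful rules

Consider first the rule $J'=J+\eta\,(b_k\cdot x-J\cdot x)\,x$ of [1], without noise. One update changes $L(z)=L(b;z)$ into

$$
L'(z)=\Big(1-\frac\eta N\Big)L(z)+\frac\eta N\|b_k-z\|^2-\frac{\eta(1-\eta)}{N}L(b_k). \tag{7}
$$

For randomly chosen $k$ and $0<\eta<2$, the steady state is

$$
L(z)=\|\bar b-z\|^2+\frac{\eta}{2-\eta}\operatorname{Var}(b),
$$

where $\bar b$ is the mean of the $b_k$ and $\operatorname{Var}(b)=K^{-1}\sum_k\|b_k-\bar b\|^2$.

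At the honest report, the gradient of teacher $k$'s loss with respect to its report is $\frac2K\big(\frac{\eta}{2-\eta}-1\big)(b_k-\bar b)$. A teacher who differs from the mean therefore gains by exaggerating if $\eta<1$, and by understating if $\eta>1$. At $\eta=1$, Eq. (7) makes $L$ a convex combination of its initial value and the functions $\|b_k-z\|^2$. This student is truthful, and its error tends to $\epsilon_B$ as the total number of examples grows.

Other solutions of (4) come from voting. A *vote* is a nondecreasing function $f$ on subsets of $\{1,\ldots,K\}$ that equals $0$ on the empty set and $1$ on the full set. For answers $u\in\mathbb R^K$, define a probability measure $\nu_u$ on $\mathbb R$ by

$$
\nu_u\big((s,\infty)\big)=f(\{k:u_k>s\}). \tag{8}
$$

For example, the majority vote selects the median. Put

$$
L_f(b;z)=N\,\mathbb E_\theta\int(s-\theta\cdot z)^2\,\nu_{\theta\cdot b}(ds)=w_f(b)-2z\cdot m_f(b)+\|z\|^2. \tag{9}
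$$

Let $\Omega_f(p)=\mathbb Ef(U)$, where $U$ contains each teacher independently with probability $p$. This polynomial is nondecreasing on $[0,1]$, with $\Omega_f(0)=0$ and $\Omega_f(1)=1$.

**Lemma 1.** *For every vote $f$, the function $L_f$ satisfies (4), and*

$$
\frac1N\,\mathbb E L_f(A+Z;A)=e(f):=\int_0^1\Phi^{-1}(p)^2\,\Omega_f'(p)\,dp. \tag{10}
$$

*Proof.* Let $u'$ differ from $u$ only in entry $k$, and let $U_s=\{l:u'_l>s\}$. Then

$$
\int(s-u_k)^2\nu_{u'}(ds)=\int_{u_k}^\infty2(s-u_k)f(U_s)\,ds+\int_{-\infty}^{u_k}2(u_k-s)\big(1-f(U_s)\big)\,ds. \tag{11}
$$

The choice $u'_k=u_k$ minimizes both integrands at every $s$, which gives (4).

The entries of $\theta\cdot Z$ are independent standard normal variables. Hence $\mathbb E\,\nu_{\theta\cdot Z}((s,\infty))=\Omega_f(1-\Phi(s))$. The substitution $p=1-\Phi(s)$ gives (10). ∎

For a nonempty set $T$ of teachers, let

$$
f_T(U)=\tfrac12\big(\mathbf 1\{T\subseteq U\}+\mathbf 1\{T\cap U\ne\emptyset\}\big).
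$$

This vote selects the smallest or the largest answer in $T$ with equal probability. Write $m_T,w_T$ for its moments in (9). The symmetry $\theta\to-\theta$ gives

$$
m_T(b)=N\,\mathbb E_\theta\Big[\theta\min_{k\in T}\theta\cdot b_k\Big],\qquad
\min_{k\in T}u_k=\int\Big(\prod_{k\in T}\mathbf 1\{u_k>s\}-\mathbf 1\{s<0\}\Big)ds. \tag{12}
$$

### 3.2 Differential equations for truthful students and their solutions

Let $\mathcal D$ denote the inputs and answers obtained when the teachers are $Z=(Z_1,\ldots,Z_K)$. The next lemma holds with or without noise.

**Lemma 2.** *Suppose a truthful student satisfies $\sup_A\mathbb E\|J-A\|^2\le\Lambda<\infty$. Then there are real numbers $c_T$, indexed by sets of odd size, such that $f=\sum_Tc_Tf_T$ is a vote and $Ne(f)\le\Lambda$. Moreover,*

$$
\big|\mathbb E[m_f(Z)\cdot\psi(Z)]\big|^2\le\Lambda\,\mathbb E\big\|\mathbb E[\psi(Z)\mid\mathcal D]\big\|^2 \tag{13}
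$$

*for every continuous, polynomially bounded $\psi:(\mathbb R^N)^K\to\mathbb C^N$ satisfying $\psi(Ob)=O\psi(b)$ for all orthogonal $O$.*

*Proof.*

**Step 1: convexity.** By (4),

$$
b_k\cdot m(b)-\tfrac12w(b)=\max_{b_k'}\big[b_k\cdot m(b')-\tfrac12w(b')\big].
$$

This is a convex function of $b_k$ with subgradient $m(b)$.

Also, (4) and Minkowski's inequality give $\sqrt{w(b')}\le\sqrt{w(b)}+2\|b'_k\|$ when $b'$ differs from $b$ only in entry $k$. Since $\mathbb Ew(Z)\le\Lambda$, some profile has $w\le\Lambda$. Changing its entries one at a time yields

$$
\|m(b)\|\le\sqrt{w(b)}\le\sqrt\Lambda+2\sum_k\|b_k\|. \tag{14}
$$

Consequently, in the sense of distributions,

$$
\nabla_k\big(b_k\cdot m-\tfrac12w\big)=m,\qquad \nabla_km\succeq0, \tag{15}
$$

where $\nabla_k$ differentiates in $b_k$.

**Step 2: symmetrization.** The function $L(a+Ob;a+Oz)$ also satisfies (4). Its moments are

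$$
m^{a,O}(b)=O^{\mathsf T}\big(m(a+Ob)-a\big),\qquad w^{a,O}(b)=L(a+Ob;a).
$$

They satisfy $\mathbb Ew^{a,O}(Z)\le\Lambda$, and hence (14) and (15).

The function $m^{a,O}$ also satisfies (13). Indeed, $\mathbb E[m^{a,O}(Z)\cdot\psi(Z)]=\mathbb E[(J-a)\cdot\psi(Z)]$, where $J$ is trained on the teachers $a+Z$. Their examples carry the same information as $\mathcal D$, and $J$ is conditionally independent of $Z$ given the examples. Now apply the Cauchy–Schwarz inequality.

Average these pairs over Haar-distributed $O$ and over $a$ uniform in the ball of radius $R$. By (14), the averages divided by $1+\sum_k\|b_k\|^2$ have a weak-$*$ limit in $L^\infty$ along a sequence $R\to\infty$. From now on, $(m,w)$ denotes the corresponding limit pair. It satisfies (13), (15), $w\ge0$ and $\mathbb Ew(Z)\le\Lambda$, because these conditions are preserved by averages and by such limits.

The Haar average gives $m(Ob)=Om(b)$. We also have $m(b+a')=m(b)+a'$. This follows from (14), the identity $m^{a,O}(b+a')-a'=m^{a+Oa',O}(b)$, and the fact that a fixed shift changes a vanishing fraction of a large ball. Both symmetries hold almost everywhere.

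**Step 3: differential equations.** Write $\partial_{kj}$ for the derivative in the $j$th coordinate of $b_k$. Equation (15) shows that $\nabla_km$ is symmetric and that $\partial_{kj}w=2\sum_ib_{ki}\partial_{kj}m_i$. Equality of the mixed derivatives of $w$ then gives, for $k\ne l$,

$$
\partial_{kj}m_i=\partial_{ki}m_j,\qquad \sum_i(b_k-b_l)_i\,\partial_{kj}\partial_{lj'}m_i=0. \tag{16}
$$

Let $\widetilde m(b)=\mathbb E\,m(b+Z)$. This function is entire and determines $m$ almost everywhere. The smoothing commutes with derivatives, and it turns multiplication by $b_{ki}$ into the operator $b_{ki}+\partial_{ki}$.

Consider a Taylor tensor $\nabla_{k_1}\cdots\nabla_{k_p}\widetilde m(0)$. By the first equation in (16), its output index can be exchanged with any derivative index. These exchanges generate all permutations, so the tensor is totally symmetric. It is also invariant under the orthogonal group. It therefore vanishes for even $p$ and is a multiple of $\mathbb E\,\theta^{\otimes(p+1)}$ for odd $p$. Thus there is a unique odd formal power series $G(u_1,\ldots,u_K)$ such that, term by term,

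$$
\widetilde m(b)=N\,\mathbb E_\theta\big[\theta\,G(\theta\cdot b)\big]. \tag{17}
$$

An even series $H$ is determined by $\mathbb E_\theta H(\theta\cdot b)$, as one sees by taking all $b_k$ parallel. Insert (17) into $\sum_k\nabla_k\widetilde m=I$ and into the smoothed second equation of (16), and take traces. With $\partial_k=\partial/\partial u_k$, we obtain

$$
\sum_k\partial_kG=1,\qquad (u_k-u_l+\partial_k-\partial_l)\,\partial_k\partial_lG=0\quad(k\ne l). \tag{18}
$$

**Step 4: solution.** Write $\partial_S=\prod_{k\in S}\partial_k$. By Lemma 1, each $m_T$ has a series $G_T$ satisfying (18). It is the odd part of $\mathbb E\min_{k\in T}(u_k+z_k)$, with independent standard normal $z_k$. It involves only the variables in $T$, and (12) gives $\partial_TG_T(0)=\int\phi^{|T|}>0$ for odd $|T|$.

We can therefore solve a triangular system and choose $c_T$, for odd $|T|$, so that

$$
H=G-\sum_Tc_TG_T
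$$

has $\partial_SH(0)=0$ for every $S$. For even $|S|$ this holds because $H$ is odd. The series $\sum_k\partial_kH$ equals the constant $1-\sum_Tc_T$ and vanishes at $0$. Hence $\sum_Tc_T=1$ and $\sum_k\partial_kH=0$.

Suppose $H\ne0$. Choose a maximal nonempty $S$ with $F=\partial_SH\ne0$. Then $\partial_lF=0$ for $l\notin S$, so $\sum_{k\in S}\partial_kF=0$. By (18), the series $(u_k+\partial_k)F$ is the same for all $k\in S$. Averaging over $S$ gives

$$
\partial_kF=\Big(\frac1{|S|}\sum_{l\in S}u_l-u_k\Big)F\qquad(k\in S).
$$

The lowest nonzero homogeneous part of $F$ thus has zero gradient, and is a constant. This contradicts $F(0)=0$. Hence $H=0$, and $m=\sum_Tc_Tm_T$ almost everywhere.

**Step 5: monotonicity and error.** Put $f=\sum_Tc_Tf_T$, and use the continuous version $\sum_Tc_Tm_T$ of $m$. Fix a unit vector $x$. By (15) and continuity, $x\cdot m$ is nondecreasing when any $b_k$ moves in the direction $x$. At the profile $b_k=\mathbf 1\{k\in U\}\,x$, we have $m_T=f_T(U)x$, so $m=f(U)x$. Therefore $f$ is nondecreasing. It is a vote, and $m=m_f$.

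By (15), $w$ and $w_f$ have the same gradient, so $w-w_f$ is almost everywhere constant. The constant is nonnegative, since $w\ge0$ and $w_f$ is continuous with $w_f(0)=0$. Thus $Ne(f)=\mathbb Ew_f(Z)\le\Lambda$. ∎

### 3.3 Number of teachers that can act jointly

The function $m_S$ is singular where the teachers in $S$ coincide, whereas averaging over independent inputs has a smoothing effect. We compare the two by testing against a rapidly oscillating function.

**Lemma 3.** *In Lemma 2, let $r$ be the largest size of a set with $c_T\ne0$.*

1. *If the answers are noiseless and $1\le n<N$, then $r(N-n-2)<N$.*
2. *If $\sigma_B>0$, then $r=1$ for every finite $n$.*

*Proof.* Assume $r\ge3$, since otherwise there is nothing to prove. Choose $S$ with $|S|=r$ and $c_S\ne0$. Let $(t_k)_{k\in S}=(1,\ldots,1,1-r)$, so that $\sum_kt_k=0$ and $|t_k|\ge1$. For $\lambda\ge1$, define

$$
\chi_\mu(y)=(y-i\mu)e^{i\mu y},\qquad \psi(b)=\mathbb E_\theta\Big[\theta\prod_{k\in S}\chi_{\lambda t_k}(\theta\cdot b_k)\Big].
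$$

We let $\lambda\to\infty$ with everything else fixed. Constants below do not depend on $\lambda$.

**The left side of (13).** Let $\theta,\theta'$ be unit vectors and $\rho=\theta\cdot\theta'$. Gaussian integration by parts gives

$$
\mathbb E\,\chi_\mu(\theta\cdot Z_k)=0,\qquad
\mathbb E\big[\mathbf 1\{\theta'\cdot Z_k>s\}\,\chi_\mu(\theta\cdot Z_k)\big]=\rho\,\phi(s)\,e^{i\mu\rho s-\mu^2(1-\rho^2)/2}.
$$

Every $T\ne S$ with $c_T\ne0$ omits a member of $S$, so it contributes nothing. For $T=S$, use (12). The phases cancel because $\sum_kt_k=0$, and

$$
\mathbb E[m_f(Z)\cdot\psi(Z)]=Nc_S\Big(\int\phi^r\Big)\,\mathbb E_{\theta,\theta'}\Big[\rho^{r+1}e^{-\lambda^2\|t\|^2(1-\rho^2)/2}\Big].
$$

Here $r+1$ is even, and $1-\rho^2$ has the $\mathrm{Beta}(\frac{N-1}2,\frac12)$ law. Hence, for some $c>0$,

$$
\big|\mathbb E[m_f(Z)\cdot\psi(Z)]\big|^2\ge c\,\lambda^{-2(N-1)}. \tag{19}
$$

**The right side of (13).** Given $\mathcal D$, the $Z_k$ are independent Gaussian vectors. If $\theta\cdot Z_k$ has conditional mean $a$ and conditional variance $s^2$, then

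$$
\zeta_k(\theta):=\mathbb E[\chi_\mu(\theta\cdot Z_k)\mid\mathcal D]=\big(a-i\mu(1-s^2)\big)e^{i\mu a-\mu^2s^2/2},\qquad\mu=\lambda t_k. \tag{20}
$$

In the noisy case, $s^2\ge\sigma_B^2/(\sigma_B^2+n)$. The right side of (13) then decays faster than every power of $\lambda$, contradicting (19). This proves the second statement.

In the noiseless case, write $\theta_\parallel=P_k\theta$ and $\theta_\perp=\theta-\theta_\parallel$. Then $a=\theta_\parallel\cdot Z_k$ and $s^2=\|\theta_\perp\|^2$. With $g=\theta_\parallel\cdot\theta'_\parallel$, a Gaussian integral gives

$$
\mathbb E\big[\zeta_k(\theta)\overline{\zeta_k(\theta')}\mid V_k\big]=(g+\mu^2g^2)\,e^{-\mu^2\Delta/2},
$$

where

$$
\Delta=\|\theta_\perp\|^2+\|\theta'_\perp\|^2+\|\theta_\parallel-\theta'_\parallel\|^2\ge\tfrac13\big(\|\theta-\theta'\|^2+\|\theta_\perp\|^2\big).
$$

For each fixed $\theta$, the variable $\|\theta_\perp\|^2$ has the $\mathrm{Beta}(\frac{N-n}2,\frac n2)$ law. Since the $V_k$ are independent,

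$$
\begin{aligned}
\mathbb E\big\|\mathbb E[\psi(Z)\mid\mathcal D]\big\|^2
&\le C\lambda^{2r}\;\mathbb E\,e^{-\lambda^2\|\theta-\theta'\|^2/6}\;\Big(\mathbb E\,e^{-\lambda^2\|\theta_\perp\|^2/6}\Big)^r\\
&\le C'\lambda^{2r-(N-1)-r(N-n)}.
\end{aligned}\tag{21}
$$

Comparing the exponents in (13), (19) and (21) gives $r(N-n-2)\le N-1$. ∎

### 3.4 Learning rules that attain the bound

In this subsection the answers are noiseless and $n<N$. For a set $T$ of teachers, let $V_T=\bigcap_{k\in T}V_k$, with projection $P_T$. Its dimension is at least $N-|T|(N-n)$. The student can compute the answer of every teacher in $T$ to any input in $V_T$.

For three teachers and $n>2N/3$, this gives a simple rule. Choose a uniformly random orthonormal basis $\theta_1,\ldots,\theta_d$ of their common subspace, where $d=3n-2N$ almost surely. Learn the median answers with rate one:

$$
J'=J+\sum_{i=1}^d\big(\operatorname{med}_k\theta_i\cdot b_k-\theta_i\cdot J\big)\,\theta_i. \tag{22}
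$$

If the triple is new, then $L'=(1-d/N)L+(d/N)L_f$, where $f$ is the majority of three.

For $r\ge5$, the majority of $r$ teachers is no longer the vote we need. We use a vote among many more teachers, written as a signed sum of terms that each involve at most $r$ of them.

**Lemma 4.** *Fix an odd $r$, a number $\alpha_0\in(1-1/r,1)$ and $\delta>0$. There is $K_0=K_0(r,\alpha_0,\delta)$ with the following property. Whenever $\alpha_0N\le n<N$ and $K\ge K_0$, some truthful student satisfies $\mathbb E\|J-A\|^2\le N(v_r+\delta)$ for every $A$.*

*Proof.*

**The vote.** Mix a minimizer in (6) with a little of the uniform density. This gives a density $\omega>0$ on $[0,1]$ whose value in (6) is at most $v_r+\delta/3$. Write $\int_0^p\omega=\sum_{i=1}^r\Omega_ip^i$. For a group of $M\ge r$ teachers, set

$$
\beta_T=\Omega_{|T|}\Big/\binom M{|T|}\quad(1\le|T|\le r),\qquad f(U)=\sum_{T\subseteq U}\beta_T.
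$$

All sums over $T$ in this proof have $1\le|T|\le r$.

When $|U|$ increases from $j$ to $j+1$, the function $f$ increases by $M^{-1}\big(\omega(j/M)+O(1/M)\big)$, uniformly in $j$. Fix $M$ so large that all these increments are positive. Then $f$ is a vote, with

$$
\Omega_f'=\omega,\qquad \nu_u=\sum_T\beta_T\,\delta_{\min_{k\in T}u_k},
$$

where $\delta_s$ denotes the point mass at $s$. Put $\beta=\sum_T|\beta_T|\ge1$, and fix $\kappa>0$ with $\kappa M\le\min(1,\delta/3)$.

The student processes disjoint groups of $M$ teachers in turn. Let $J$ be its current weight, which is independent of the inputs of the next group. For that group, put

$$
y_k=b_k-J,\qquad Y^2=\sum_k\|P_ky_k\|^2.
$$

Until the update is defined, expectations are conditional on $J$.

**The drift.** Let $\mathbb E_{\theta\in V_T}$ denote the average over unit vectors in $V_T$. The student can compute

$$
D=N\sum_T\beta_T\,\mathbb E_{\theta\in V_T}\Big[\theta\min_{k\in T}\theta\cdot y_k\Big]+\frac{\kappa N}{n}\sum_kP_ky_k. \tag{23}
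$$

Rotation invariance gives $\mathbb ED=m_f(y)+\kappa\sum_ky_k$.

Each $V_T$ has dimension at least $d=N-r(N-n)$, and $0<d\le n$. By the Cauchy–Schwarz inequality, each average in (23) has norm at most $Y/d$. Thus

$$
\|D\|\le C_1Y,\qquad C_1=\frac{\beta+1}{1-r(1-\alpha_0)}.
$$

**The variance.** We also need a *nonnegative* unbiased estimate of $w_f(y)+\kappa\sum_k\|y_k\|^2$, although the $\beta_T$ may have both signs. Put $h=\kappa/(8n\beta)$. Call the group *aligned* if the open set

$$
\big\{\theta:\ \|\theta\|=1,\ \|\theta-P_T\theta\|<h\ \text{ for all }T\big\}
$$

is nonempty.

The probability $p_0$ of this event is positive. To see this, fix a unit vector $x$. Since $r(N-n)\le N-1$, we can choose the complements $V_k^\perp$ inside $x^\perp$ so that any $r$ of them are linearly independent. At this configuration $P_Tx=x$ for every $T$, and each $P_T$ varies continuously nearby. An open set of configurations is therefore aligned.

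If the group is aligned, draw $\theta_0$ uniformly from the displayed set and put $\theta_T=P_T\theta_0/\|P_T\theta_0\|$. Then $\|\theta_T-\theta_0\|\le2h$. Define

$$
Q=\frac{N}{p_0}\mathbf 1\{\text{aligned}\}\Big[\sum_T\beta_T\big(\min_{k\in T}\theta_T\cdot y_k\big)^2+\frac{\kappa}{2n}Y^2\Big]+\frac{\kappa N}{2n}Y^2. \tag{24}
$$

Alignment is a rotation-invariant event. Conditional on it, each $\theta_T$ and each $V_k$ is uniformly distributed. Hence $\mathbb EQ=w_f(y)+\kappa\sum_k\|y_k\|^2$.

To check the sign, put $u_k=\theta_0\cdot P_ky_k$. For $k\in T$, the numbers $u_k$ and $\theta_T\cdot y_k$ are at most $Y$ in absolute value and differ by at most $2hY$. The bracket in (24) is therefore at least

$$
\int s^2\,\nu_u(ds)-4h\beta Y^2+\frac{\kappa}{2n}Y^2\ge0.
$$

Thus $Q\ge\kappa Y^2/2\ge\eta\|D\|^2$, where $\eta=\kappa/(2C_1^2)$.

**The update.** With an independent uniform unit vector $\xi$, set

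$$
J'=J+\eta D+\sqrt{\eta Q-\eta^2\|D\|^2}\;\xi. \tag{25}
$$

Given $J$, we have $\mathbb E\|J'-z\|^2=\|J-z\|^2+2\eta(J-z)\cdot\mathbb ED+\eta\,\mathbb EQ$. Use $L_f(b;z)=L_f(y;z-J)$, and then average over $J$. This gives

$$
L'(z)=(1-\gamma)L(z)+\gamma\,\frac{L_f(b;z)+\kappa\sum_k\|b_k-z\|^2}{1+\kappa M}, \tag{26}
$$

where $\gamma=\eta(1+\kappa M)\in(0,1)$ does not depend on $N$.

Start from the student of Appendix A. It uses $K_1=K_1(\alpha_0)$ other teachers and has $L(b;z)=K_1^{-1}\sum_{k\le K_1}\|b_k-z\|^2$. After $j$ groups, Eq. (26) expresses $L$ as a fixed convex combination of functions satisfying (4). The student is therefore truthful. By Lemma 1,

$$
N^{-1}\mathbb E\|J-A\|^2\le(1-\gamma)^j+e(f)+\kappa M\le(1-\gamma)^j+v_r+\tfrac23\delta.
$$

Choose $j$ with $(1-\gamma)^j\le\delta/3$, and take $K_0=K_1+jM$. ∎

Honesty remains optimal for this student even if a teacher first looks at its own inputs and then gives arbitrary answers, while the others answer as fixed perceptrons. Any $n<N$ answers agree with some weight $b_k'$. Conditional on $V_k$, the directions in (23) and (24) with $k\in T$ are uniform in $V_k$. Up to an additive constant, the teacher's loss after its group is therefore

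$$
\eta N\,\mathbb E_{\theta\in V_k}\int(s-\theta\cdot b_k)^2\,\nu_{\theta\cdot b'}(ds)+\frac{\eta\kappa N}{n}\|P_k(b_k'-b_k)\|^2.
$$

By (11), honesty minimizes this. Later updates act on it by increasing affine maps. Appendix A treats the teachers used for the initial student.

## 4 Results and Discussion

For $1\le n<N$, let $r_N(n)$ be the largest odd integer $r$ with $r(N-n)<N$.

**Theorem 1.** *Consider the model of Section 2 with noiseless answers.*

1. *For $1\le n\le N-3$ and every $K$,*
$$
\epsilon^*(N,n,K)\ge\epsilon_B\,v_{r_N(n+2)}.
$$
2. *For every odd $r$, every $\alpha_0\in(1-1/r,1)$ and every $\delta>0$, there is $K_0$, independent of $N$, such that*
$$
\epsilon^*(N,n,K)\le\epsilon_B\,(v_r+\delta)\qquad\text{if }\ \alpha_0N\le n<N\ \text{ and }\ K\ge K_0.
$$
3. *Let $N,K\to\infty$ at any relative speed, with $n/N\to\alpha\in(0,1)$. Suppose $1/(1-\alpha)$ is not an odd integer, and let $r$ be the largest odd integer below it. Then*
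$$
\epsilon^*(N,n,K)\to\epsilon_B\,v_r.
$$
4. *The heights satisfy $v_1=1$, $v_3=1-\sqrt3/\pi$ and $v_{r+2}<v_r$. Moreover, $v_r\sim\pi^3/(2r^2)$ as $r\to\infty$.*

*Proof.* Apply Lemma 2 to a truthful student with finite worst-case error. Its vote has

$$
\Omega_f(p)=\sum_T\frac{c_T}{2}\big(p^{|T|}+1-(1-p)^{|T|}\big).
$$

By Lemma 3, this polynomial has degree at most $r_N(n+2)$. Its derivative is therefore admissible in (6), so $e(f)\ge v_{r_N(n+2)}$. This proves the first statement.

The second statement is Lemma 4. For the third, $r_N(n+2)=r$ for all large $N$, and we apply the second statement with $1-1/r<\alpha_0<\alpha$. The fourth is proved in Appendix B. ∎

**Theorem 2.** *In the model of Section 2 with Gaussian output noise $\sigma_B>0$, we have $\epsilon^*(N,n,K)\ge\epsilon_B$ for all $N\ge2$ and all finite $n$ and $K$.*

*Proof.* By Lemma 3, only sets of size one occur in the vote. Hence $\Omega_f(p)=p$ and $e(f)=1$. ∎

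The noiseless learning curve is summarized below.

| Examples per teacher and dimension | $r$ | Limit of $\epsilon^*/\epsilon_B$ |
|---|---|---|
| $0<\alpha<2/3$ | $1$ | $1$ |
| $2/3<\alpha<4/5$ | $3$ | $1-\sqrt3/\pi\approx0.449$ |
| $4/5<\alpha<6/7$ | $5$ | $\approx0.238$ |
| $\alpha\uparrow1$ | $\sim1/(1-\alpha)$ | $\sim\frac{\pi^3}{2}(1-\alpha)^2$ |

The number of teachers cannot replace the number of examples per teacher. With unconditionally honest teachers, least squares has vanishing error as $K\to\infty$ for every $\alpha>0$ (Appendix A). With self-interested teachers and $\alpha<2/3$, the error stays at $\epsilon_B$ however many examples are collected in total. The independence from $K$ found at $\eta=1$ in [1] thus reflects a bound on every truthful algorithm in this range.

The positions of the jumps have a geometric meaning. The spaces $V_k$ of $r$ teachers almost surely contain a common nonzero input exactly when $r(N-n)<N$. Beyond this point, those teachers have in effect answered the same question, although no input was shown twice. Lemma 3 says that, up to two examples per teacher, this is also necessary for them to act jointly on the symmetrized student. Only odd $r$ matter because of the symmetry $\theta\to-\theta$.

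The heights are lower than this picture suggests. Taking the median of each set of $r$ teachers would give about $0.287$ for $r=5$, and $\pi/(2r)$ asymptotically. The optimal student combines overlapping sets with positive and negative coefficients. A term with a negative coefficient rewards lying, but the complete sum does not. This changes the order of the error near $\alpha=1$ from $1-\alpha$ to $(1-\alpha)^2$.

The results have three restrictions.

- Truthfulness is exact. We make no claim about students that allow a small gain from lying. Theorem 2 shows how demanding exactness is.
- Both the teachers and the student evaluate expected squared error. The general rule (25) uses rare large random steps, whereas the rule (22) for the first transition does not.
- The error is the worst case over all $A$. We do not treat a student that knows a prior for the true teacher or its norm.

## 5 Conclusion

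We studied a linear student whose ensemble teachers each want to be imitated, assuming Gaussian variety and independent isotropic inputs. For noiseless answers, we determined the limiting minimax expected error over all exactly truthful algorithms, except at the jump points themselves. The learning curve jumps at $\alpha=1-1/r$ for every odd $r\ge3$, and its heights are given by (6). The student can surpass a single teacher above $\alpha=2/3$ and cannot below it. With Gaussian output noise, exact truthfulness prevents it from surpassing a single teacher at any finite sample size.

## Appendix A: The initial student

Let $\alpha_0N\le n<N$, and use $K_1\ge2$ teachers. The student knows $P_kb_k$, so it can replace the inputs of teacher $k$ by other inputs in $V_k$. It draws an $n\times N$ standard Gaussian matrix $X_k$ conditioned to have row space $V_k$. Unconditionally, the $X_k$ are independent standard Gaussian matrices. Put

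$$
W_k=X_k^{\mathsf T}X_k,\quad W=\sum_kW_k,\quad \hat J=W^{-1}\sum_kW_kb_k,\quad \mathcal R=\sum_k\|X_k(b_k-\hat J)\|^2.
$$

We use the standard bound $\mathbb E\|W_k\|^2\le CN^2$, together with the inverse Wishart moment [16]

$$
\mathbb EW^{-2}=\frac{\ell-1}{(\ell-N)(\ell-N-1)(\ell-N-3)}\,I,\qquad \ell=K_1n>N+3.
$$

For independent standard Gaussian $b_k$ and $K_1\ge5/\alpha_0$, they give

$$
\mathbb E\|\hat J\|^2\le\mathbb E\big[\max_k\|W_k\|\operatorname{tr}W^{-1}\big]
\le\big(K_1\mathbb E\|W_1\|^2\big)^{1/2}\big(N\,\mathbb E\operatorname{tr}W^{-2}\big)^{1/2}
\le\frac{C'N}{\alpha_0\sqrt{K_1}}, \tag{27}
$$

with an absolute constant $C'$. In particular, least squares has vanishing error for honest teachers. Fix $K_1=K_1(\alpha_0)$ so that the right side is at most $N$.

For fixed $b$, symmetry under permutations, orthogonal maps and translations gives

$$
\mathbb E\hat J=\bar b,\qquad \mathbb E\|\hat J-\bar b\|^2=a_1\operatorname{Var}(b),\qquad \mathbb E\mathcal R=a_2\operatorname{Var}(b)
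$$

for constants $a_1,a_2$. We have $a_2>0$ because $K_1n>N$. The left side of (27) equals $N/K_1+a_1N(1-1/K_1)$, so $a_1\le1$. With an independent uniform unit vector $\xi$, set

$$
J^0=\hat J+\sqrt{(1-a_1)\mathcal R/a_2}\;\xi.
$$

Then

$$
\mathbb E\|J^0-z\|^2=\|\bar b-z\|^2+\operatorname{Var}(b)=\frac1{K_1}\sum_k\|b_k-z\|^2, \tag{28}
$$

as required.

Finally, suppose teacher $k$ sees its inputs and changes its reported projection by $y\in V_k$. By orthogonal invariance, its conditional loss changes by $c\|y\|^2+\sum_{l\ne k}c_l\,y\cdot(b_l-b_k)$, with constant coefficients. Take $y=P_k(b_k'-b_k)$, average over $V_k$, and compare with (28). This gives $c_l=0$ and $c>0$, so the change does not help.

## Appendix B: Heights of the steps

Put $s=2p-1$ and $z(s)=\Phi^{-1}\big(\frac{1+s}2\big)$, and regard $\omega$ as a density on $[-1,1]$. Since $z^2$ is even, we may take $\omega$ even.

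**The first steps.** Clearly $v_1=1$. The function $z^2$ is strictly increasing in $s^2$, so $z^2$ and $s^2$ have positive covariance under every polynomial density. Multiplying a minimizer by $1-s^2$ and normalizing therefore strictly lowers its value. Hence $v_{r+2}<v_r$.

Every even nonnegative quadratic is a nonnegative combination of $s^2$ and $1-s^2$. Thus the minimizer for $r=3$ is proportional to $1-s^2$. It corresponds to the median of three standard normal variables, whose variance is $1-\sqrt3/\pi$.

For $r=5$, the extreme even densities are proportional to $(a+bs^2)^2$ or to $s^2(1-s^2)$. For uniform $s$, the moments are $\mathbb Ez^2s^2\approx0.70089$ and $\mathbb Ez^2s^4\approx0.55475$. The resulting $2\times2$ eigenvalue problem gives the numerical value $v_5\approx0.238$.

**Large $r$.** We use a classical quadrature argument and the following facts [17]. Let $\mathcal P_\ell$ be the Legendre polynomial of even degree $\ell$.

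- Its smallest positive zero satisfies $s_\ell\sim\pi/(2\ell)$.
- On $[-1,1]$ we have $|\mathcal P_\ell|\le1$ and $\int\mathcal P_\ell^2=2/(2\ell+1)$.
- Quadrature at its zeros, with weights $2/\big((1-s^2)\mathcal P_\ell'(s)^2\big)$, is exact up to degree $2\ell-1$.

For the lower bound, take the smallest even $\ell$ with $2\ell-1\ge r+1$. Quadrature gives $\int s^2\omega\ge s_\ell^2$ for every admissible $\omega$. Since $z^2\ge\frac\pi2s^2$,

$$
v_r\ge\frac\pi2s_\ell^2=(1+o(1))\frac{\pi^3}{2r^2}.
$$

For the upper bound, take the largest even $\ell$ with $2\ell-4\le r-1$, and set

$$
\omega(s)=s_\ell^2(1-s_\ell^2)\left(\frac{\mathcal P_\ell(s)}{s^2-s_\ell^2}\right)^2.
$$

Quadrature gives $\int\omega=1$ and $\int s^2\omega=s_\ell^2$.

Write $z^2=\frac\pi2s^2+s^4g(s)$. The function $g\ge0$ is square integrable, and it is bounded on $|s|\le\frac12$. Using $s^4\le2(s^2-s_\ell^2)^2+2s_\ell^4$, we get

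$$
\int s^4g\,\omega\le2s_\ell^2\int g\,\mathcal P_\ell^2+2s_\ell^4\int g\,\omega.
$$

The first integral on the right tends to zero by the Cauchy–Schwarz inequality. The second stays bounded, because $\omega=O(s_\ell^2)$ on $|s|\ge\frac12$. Therefore

$$
v_r\le\frac\pi2s_\ell^2+o(s_\ell^2)=(1+o(1))\frac{\pi^3}{2r^2}.
$$
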